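\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kF}{\kappa_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{A sharp speed limit for stable runs of root mean square propagation on consistent least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

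\begin{document}
\maketitle

\begin{abstract}
Root mean square propagation (RMSProp) multiplies the stochastic gradient by a diagonal matrix that changes at every iteration. We determine how much such changes can gain over the best fixed diagonal matrix on consistent linear least squares problems. Let $\kappa_*$ be the condition number of mini-batch stochastic gradient descent under optimal diagonal scaling. Consider momentum-free methods whose diagonal step sizes grow by a factor of at most $1+\eps\le2$ per iteration and stay within a constant multiple of the usual step-size bound. Call a run stable if its time-averaged expected loss stays within a constant multiple of the initial loss. For every matrix, sampling distribution and batch size, there is an open cone of starting points from which every stable run needs $\Omega(\min\{\kappa_*,\sqrt{\kappa_*/\eps}\})$ iterations to halve the residual. The constants do not depend on the dimension. For RMSProp and AdaGrad with nonincreasing learning rates, we prove a related bound for stable runs with arbitrarily large steps, under a small-ball condition on the gradients. The first bound is sharp in both regimes. In particular, for every discounting factor $\beta<1$ there are explicit systems on which RMSProp with suitable constant hyperparameters halves the residual from every starting point in $O(\sqrt{\kappa_*/(1-\beta)})$ expected iterations. On these systems RMSProp attains a square-root acceleration without momentum and without long steps.
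\end{abstract}

\section{Introduction}\label{sec:intro}

Root mean square propagation (RMSProp) was introduced by Tieleman and Hinton \cite{TH} for minimizing finite sums from stochastic gradients $g_k$. We write its coordinate-wise form as
\begin{equation}\label{eq:rms}
v_{k,j}=\beta v_{k-1,j}+g_{k,j}^2,\qquad
x_{k+1,j}=x_{k,j}-\frac{\alpha_k\,g_{k,j}}{\sqrt{v_{k,j}}+\theta},\qquad j=1,\dots,d,
\end{equation}
where $v_{0,j}\ge0$, $\theta\ge0$, $\alpha_k>0$, and $0/0:=0$. For a discounting factor $\beta\in[0,1)$, the usual moving average is $(1-\beta)v_k$ and the usual learning rate is $\sqrt{1-\beta}\,\alpha_k$. For $\beta=1$, the scheme is AdaGrad \cite{DHS,MS}.

We study \eqref{eq:rms} on the consistent linear least squares problem (LLSP)
\begin{equation}\label{eq:llsp}
\min_{x\in\R^d}\ f(x):=\tfrac12\|Ax-b\|_2^2,\qquad b=Ax^*,
\end{equation}
where $A=(a_1,\dots,a_n)^\top$ has full column rank. Each iteration draws $B$ independent indices $\xi^{(k)}_1,\dots,\xi^{(k)}_B$ with probabilities $p_1,\dots,p_n>0$ and forms
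\begin{equation}\label{eq:grad}
g_k=M_k(x_k-x^*),\qquad
M_k:=\frac1B\sum_{i=1}^B\frac{1}{p_{\xi_i^{(k)}}}\,a_{\xi_i^{(k)}}a_{\xi_i^{(k)}}^\top .
\end{equation}
With the learning rate absorbed into a nonnegative diagonal matrix $D_k$, the vector form of the method is
\begin{equation}\label{eq:scheme}
x_{k+1}=x_k-D_kg_k .
\end{equation}

A constant scalar $D_k$ gives stochastic gradient descent (SGD), which includes the randomized Kaczmarz method \cite{SV,NSW}. A constant diagonal $D_k$ amounts to rescaling the columns of $A$. The best such scaling can be found by semidefinite programming \cite{QGHYZ}, and we denote the resulting condition number by $\kappa_*$ (see Section~\ref{sec:methods}). It is the standard benchmark for adaptive step sizes. With exact gradients, Kunstner et al.\ \cite{KPSH} match it up to a factor $\sqrt{2d}$, and Gao et al.\ \cite{GCYU} match it asymptotically. A stochastic version of the latter approach is given in \cite{ZGYU}. These results are upper bounds. Kunstner et al.\ also point out that a matrix chosen for the current gradient can make much more progress in one step than the best fixed matrix, so it is not evident that $\kappa_*$ is a barrier.

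For RMSProp itself, Li, Xu and Xing \cite{LXX} proposed a stable gradient-adjusted variant (SGA-RMSProp) whose matrices $D_k$ are nonincreasing. They proved R-linear convergence on \eqref{eq:llsp} for large batches. They also observed that the method is often faster than SGD in the first iterations, and asked for a theoretical account of this phase. Das et al.\ \cite{DASD} bounded the complexity of a full-batch variant of RMSProp on quadratics through the Jacobi-scaled condition number, and gave an $\Omega(d)$ lower bound for diagonal Hessians. Dereich and Jentzen \cite{DJ} obtained error bounds for RMSProp with constants uniform in its hyperparameters.

In the other direction, Cheng, Levy and Duchi \cite{CLD} proved that diagonal scaling is minimax optimal for stochastic convex optimization over quadratically convex sets. This is a statement about a class of problems rather than about a given matrix. Vaswani, Sun and Babanezhad \cite{VSB} separated RMSProp from AdaGrad and AMSGrad on losses with non-uniform smoothness, whereas the curvature of \eqref{eq:llsp} is constant. Acceleration without momentum is classical for exact gradients \cite{Young,AP}, but those schedules use steps far beyond the stability threshold. To our knowledge, no earlier lower bound compares adaptive diagonal scaling with $\kappa_*$ on every instance, and RMSProp was not known to improve on $\kappa_*$ by an unbounded factor on any family of least squares problems.

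We settle both points for the initial phase, measured by the number $\tau$ of iterations needed to halve $\|Ax-b\|_2$. A run is called $\Gamma$-stable if its time-averaged expected loss up to $\tau$ is at most $\Gamma f(x_1)$. The size of a step matrix is measured by a quantity $\Lambda(D)$, where $\Lambda(D)\le1$ is the usual step-size condition for SGD. Our contributions are the following.

\begin{itemize}
\item \emph{A lower bound on every instance} (Theorem~\ref{thm:main}). Suppose that $D_k\preceq(1+\eps)D_{k-1}$ with $\eps\in[0,1]$ and that $\Lambda(D_k)\le L$. From an open cone of starting points, every $\Gamma$-stable run satisfies
\[
\Prob(\tau\le K)\le \frac{CL^2\Gamma\,K(1+\eps K)}{\kappa_*},
\]
where $C$ is absolute. The matrix $D_k$ may depend on the current batch, and even on $A$ and $x^*$. A fixed matrix achieves $\E\tau\le4\kappa_*$, so under these hypotheses nonincreasing step sizes gain at most a constant factor.

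\item \emph{A lower bound with arbitrarily large steps} (Theorem~\ref{thm:free}). For stable runs of \eqref{eq:rms} with nonincreasing $\alpha_k$, a small-ball condition on the gradients replaces the bound on $\Lambda(D_k)$. On well-spread and sufficiently ill-conditioned data, it follows that stable runs of AdaGrad from a suitable cone need, at every batch size, as many samples up to constants as single-sample SGD with optimally scaled columns (Corollary~\ref{cor:spread}).

\item \emph{Acceleration, and sharpness} (Theorem~\ref{thm:acc}). For every $\beta\in[0,1)$ we give systems with three unknowns and arbitrarily large $\kappa_*$ on which RMSProp, with $B=1$ and suitable constant hyperparameters, is $O(1)$-stable and has $\E\tau=O(\sqrt{\kappa_*/(1-\beta)})$ from every starting point. For $\beta\ge1/2$ this matches Theorem~\ref{thm:main} up to an absolute constant, in both $\kappa_*$ and $\beta$.
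\end{itemize}

The dependence of $D_k$ on the current sample is a known cause of divergence, and making $D_k$ nonincreasing is the standard remedy \cite{RKK}. Our results show that the same dependence can give a quadratic speedup, and that the remedy removes it.

Section~\ref{sec:prelim} contains notation and three lemmas. Section~\ref{sec:methods} defines the class of methods and the benchmark. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:acc} proves the acceleration result. Section~\ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $H:=A^\top A$ and $e_k:=x_k-x^*$. For positive semidefinite $X$, let $\|z\|_X^2:=z^\top Xz$, so that $\|e_k\|_H=\|Ax_k-b\|_2$. The largest and smallest eigenvalues of a symmetric $d\times d$ matrix are $\lambda_1$ and $\lambda_d$, and $s_d$ is the smallest singular value. The cone of nonnegative diagonal matrices is $\mathcal D$, and $D_{k,j}$ is the $j$th diagonal entry of $D_k$. The letters $c,C$ denote positive absolute constants that may change from line to line.

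Let $\F_k$ be the $\sigma$-field generated by the first $k-1$ batches, and let $M$ have the law of $M_k$. Then $x_k$ is $\F_k$-measurable, $M_k$ is independent of $\F_k$, and $\E M=H$. Each $\F_k$ is finite, so no integrability questions arise. Theorem~\ref{thm:main} uses nothing else about the sampling, and therefore also covers exact gradients, $M_k\equiv H$.

\subsection{Linear algebra}
Every diagonal scaling has its own slowest direction. The first lemma finds one direction that is slow for all of them. The rounding step is the proof of the little Grothendieck inequality, in the form due to Rietz \cite{Rietz} and Nesterov \cite{Nes}.

\begin{lemma}\label{lem:slow}
Let $\mathcal N:\mathcal D\to[0,\infty)$ be continuous, convex, positively homogeneous, and positive away from zero. Put $\kappa:=\min\{\mathcal N(D):D\in\mathcal D,\ D\succeq H^{-1}\}$. There is $w\in\R^d$ such that
\begin{equation}\label{eq:w}
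\|w\|_{H^{-1}}=1,\qquad \|w\|_D^2\le\frac{\pi}{2}\,\frac{\mathcal N(D)}{\kappa}\quad\text{for all }D\in\mathcal D .
\end{equation}
\end{lemma}

\begin{proof}
The sets $\mathcal K=\{D\in\mathcal D:\mathcal N(D)\le1\}$ and $\mathcal X=\{X\succeq O:\tr(H^{-1}X)=1\}$ are compact and convex, and
\[
\max_{D\in\mathcal K}\min_{X\in\mathcal X}\tr(DX)=\max_{D\in\mathcal K}\lambda_d(H^{1/2}DH^{1/2})=\frac1\kappa .
\]
By the minimax theorem and homogeneity, some $X\in\mathcal X$ satisfies $\tr(DX)\le\mathcal N(D)/\kappa$ for all $D\in\mathcal D$.

Let $\gamma$ be a centered Gaussian vector with covariance $X$, and set $\tilde w_j=\sqrt{X_{jj}}\sgn(\gamma_j)$. Then $\E[\tilde w\gamma^\top]=\sqrt{2/\pi}\,X$, and hence
\[
O\preceq\E\big[(\tilde w-\sqrt{2/\pi}\,\gamma)(\tilde w-\sqrt{2/\pi}\,\gamma)^\top\big]=\E[\tilde w\tilde w^\top]-\tfrac2\pi X .
\]
Thus $\E\|\tilde w\|_{H^{-1}}^2\ge2/\pi$. Almost surely $\tilde w_j^2=X_{jj}$ for all $j$, so $\|\tilde w\|_D^2=\tr(DX)$ for all $D\in\mathcal D$. Choose such a realization with $\|\tilde w\|_{H^{-1}}^2\ge2/\pi$ and normalize it.
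\end{proof}

\subsection{Scalar sequences}
The next lemma bounds the displacement of one coordinate by its regret against its own endpoint. Lower bounds on regret have been studied in online learning \cite{GM,GMM}. Here such a bound is used to limit the speed of a method.

\begin{lemma}\label{lem:scalar}
Let $h_s\ge\dots\ge h_{t-1}\ge0$, and let $z_{k+1}=z_k-h_k\gamma_k$ for real numbers $\gamma_k$, $s\le k<t$. Put $R:=\sum_{k=s}^{t-1}\gamma_k(z_k-z_t)$. Then $\sum_kh_k\gamma_k^2\le2R$, and for every $\bar h\ge0$,
\begin{equation}\label{eq:scalar}
|z_s-z_t|\le\sqrt{2\bar hR}+\sum_{k=s}^{t-1}(h_k-\bar h)_+|\gamma_k| .
\end{equation}
\end{lemma}

\begin{proof}
Let $G_k=\sum_{i=s}^k\gamma_i$ and $h_t:=0$. Exchanging the order of summation gives $R=\sum_kh_k\gamma_kG_k$. Since $2\gamma_kG_k=G_k^2-G_{k-1}^2+\gamma_k^2$, summation by parts yields
\[
2R=\sum_k(h_k-h_{k+1})G_k^2+\sum_kh_k\gamma_k^2 .
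\]
Both sums are nonnegative, which proves the first claim.

Now let $h_k'=\min\{h_k,\bar h\}$. The differences $h_k'-h_{k+1}'$ lie in $[0,h_k-h_{k+1}]$ and have sum at most $\bar h$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_kh_k'\gamma_k\Big|=\Big|\sum_k(h_k'-h_{k+1}')G_k\Big|\le\sqrt{2\bar hR}.
\]
Adding the terms $(h_k-h_k')\gamma_k$ gives \eqref{eq:scalar}.
\end{proof}

We will apply Lemma~\ref{lem:scalar} on time windows of length $O(1/\eps)$ whose endpoints have small expected loss. The following lemma supplies them.

\begin{lemma}\label{lem:windows}
Let $\eps\in[0,1]$, let $K\ge1$ be an integer, and put $\Theta:=\sqrt{K(1+\eps K)}$. Let $\varphi_k\ge0$ satisfy $\sum_{k=1}^m\varphi_k\le5\Gamma m$ for all $m$. There are integers $1=t_0<\dots<t_N$ with $t_N>K$ such that the numbers
\[
\ell_i:=t_{i+1}-t_i,\qquad
\bar\varphi_i:=\varphi_{t_i}+\varphi_{t_{i+1}}+\frac1{\ell_i}\sum_{t_i\le k<t_{i+1}}\varphi_k,\qquad 0\le i<N,
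\]
satisfy $\ell_i\ge2$, $\eps\ell_i\le6$, $\ell_0\le7$, $1/7\le\ell_i/\ell_{i-1}\le28$ for $i\ge1$, and
\begin{equation}\label{eq:windows}
\sum_{i<N}\sqrt{\ell_i}\le C\Theta,\qquad
\sum_{i<N}\sqrt{\ell_i}\,\bar\varphi_i\le C\Gamma\Theta,\qquad
\sum_{i<N}\bar\varphi_i\le C\Gamma\big(\log(2K)+\eps K\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $T=\lceil1/\eps\rceil$, with $T=\infty$ if $\eps=0$. Put $m_i=\min\{2^i,T\}$, $k_0=1$ and $k_{i+1}=k_i+m_i$. By induction, $m_i\le k_i\le2^i$. Let $t_i$ minimize $\varphi$ over the integers in $[k_{2i},k_{2i+1})$, and let $N$ be the least index with $k_{2N}>K$. Then
\[
m_{2i}+1\le\ell_i\le\min\{7m_{2i},3T\},\qquad
\bar\varphi_i\le\frac2{m_{2i}}\sum_{k_{2i}\le k<k_{2i+3}}\varphi_k .
\]
The first pair of inequalities gives the stated properties of $\ell_i$. Since $k_{2N-2}\le K$, we also have $\sum_{i<N}m_{2i}\le2K$.

Consider first the indices $i<N$ with $4^i\le T$. For these, $m_{2i}=4^i\le2K$ and $k_{2i+3}\le8m_{2i}$, so $\bar\varphi_i\le C\Gamma$. There are at most $C\log(2K)$ of them, and their values $\sqrt{\ell_i}$ sum to at most $C\sqrt K$.

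Suppose that $N'\ge1$ indices remain. They have $m_{2i}=T$, so $N'\le2K/T\le2\eps K$, and their values $\sqrt{\ell_i}$ sum to at most $N'\sqrt{3T}\le CK\sqrt\eps$. The first of them has $k_{2i}\le4^i\le4T$, so $k_{2N+1}\le7N'T$. Each $k$ lies in at most two of the intervals $[k_{2i},k_{2i+3})$. Hence their values $\bar\varphi_i$ sum to at most $C\Gamma N'$. Adding the two groups gives \eqref{eq:windows}.
\end{proof}

\section{Diagonally adjusted methods}\label{sec:methods}

A \emph{diagonally adjusted method} is any iteration \eqref{eq:scheme} in which $D_k\in\mathcal D$ is $\F_{k+1}$-measurable. Thus $D_k$ may use the current batch, and the rule that produces it may depend on $A$, $b$ and $x_1$. For $x_1\ne x^*$, the \emph{halving time} is
\[
\tau:=\inf\{k\ge1:\ \|Ax_{k+1}-b\|_2\le\tfrac12\|Ax_1-b\|_2\}.
\]
Note that $\{k\le\tau\}\in\F_k$.

\begin{definition}\label{def:stable}
For $\Gamma\ge1$, a run is \emph{$\Gamma$-stable} if $\E\sum_{k=1}^{\min\{K,\tau\}}f(x_k)\le\Gamma Kf(x_1)$ for all $K\ge1$.
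\end{definition}

Stability does not require the loss to decrease, and it allows occasional large spikes. To measure a step matrix, we use the expected smoothness constant of \cite{Gower} in the scaled variables:
\begin{equation}\label{eq:kappa}
\Lambda(D):=\max_{e\ne0}\frac{\E\|Me\|_D^2}{\|e\|_H^2},\qquad
\kappa_*:=\min\{\Lambda(D):D\in\mathcal D,\ D\succeq H^{-1}\}.
\end{equation}
The function $\Lambda$ is monotone in $D$. Jensen's inequality gives $\Lambda(D)\ge\lambda_1(H^{1/2}DH^{1/2})$, so $\Lambda$ satisfies the hypotheses of Lemma~\ref{lem:slow}. Equality holds for exact gradients, and $\kappa_*$ is then the optimal diagonal condition number of \cite{QGHYZ,KPSH}. Restricting \eqref{eq:kappa} to scalar matrices gives the condition number of SGD,
\[
\kappa_{\rm SGD}:=\Lambda(I)/\lambda_d(H)\ge\kappa_*.
\]
The following standard calculation records what a fixed matrix achieves.

\begin{proposition}\label{prop:fixed}
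Let $D\in\mathcal D$ satisfy $D\succeq H^{-1}$, and put $\kappa=\Lambda(D)$. From every starting point, the run with $D_k\equiv D/\kappa$ is $4$-stable and has $\E\tau\le4\kappa$. In particular, one may take $\kappa=\kappa_*$ or $\kappa=\kappa_{\rm SGD}$.
\end{proposition}

\begin{proof}
Let $P=\kappa D^{-1}\preceq\kappa H$. Since $\Lambda(D/\kappa)=1$, every fixed $z\in\R^d$ satisfies
\[
\E\big[\|e_{k+1}-z\|_P^2\mid\F_k\big]\le\|e_k-z\|_P^2-\|e_k\|_H^2+2e_k^\top Hz .
\]
Taking $z=0$ and summing gives $\sum_k\E\|e_k\|_H^2\le\kappa\|e_1\|_H^2$. As $\|e_k\|_H^2>\|e_1\|_H^2/4$ for $k\le\tau$, we get $\E\tau\le4\kappa$.

Next take $z=e_1$ and use $2e_k^\top He_1\le\frac12\|e_k\|_H^2+2\|e_1\|_H^2$. Summing gives $\sum_{k\le K}\E\|e_k\|_H^2\le4K\|e_1\|_H^2$.
\end{proof}

We say that a method has \emph{growth rate} $\eps$ if
\begin{equation}\label{eq:growth}
D_k\preceq(1+\eps)D_{k-1}.
\end{equation}
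The condition is one-sided: step sizes may drop arbitrarily fast. With nonincreasing learning rates, AdaGrad, momentum-free AMSGrad \cite{RKK} and SGA-RMSProp have growth rate $0$. (The adjusted level of \cite{LXX} limits the decrease of $D_k$ and plays no role here.)

For \eqref{eq:rms} with nonincreasing $\alpha_k$, the inequality $v_{k,j}\ge\beta v_{k-1,j}$ gives $D_k\preceq\beta^{-1/2}D_{k-1}$. Since $\beta^{-1/2}\le2-\beta$ on $[1/2,1]$, RMSProp with $\beta\ge1/2$ has growth rate $1-\beta$.

\section{Lower bounds on the halving time}\label{sec:lower}

We first treat all diagonally adjusted methods with bounded steps, and then \eqref{eq:rms} with arbitrary steps. The two proofs share the following setting.

Both classes of methods are preserved when $e_1$ is rescaled, so we assume $\|e_1\|_H=2$. We stop the run at $\tau$. That is, we replace $D_k$ by $\one_{\{k\le\tau\}}D_k$ and keep writing $e_k$ and $g_k=M_ke_k$ for the resulting sequences. This preserves \eqref{eq:growth}. We have $\|e_k\|_H>1$ for $k\le\tau$ and $\|e_k\|_H\le1$ afterwards. For a $\Gamma$-stable run, $\varphi_k:=\E\|e_k\|_H^2$ therefore satisfies the hypothesis of Lemma~\ref{lem:windows}. The resulting windows $W_i:=\{t_i,\dots,t_{i+1}-1\}$ are deterministic.

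Given $w$ with $\|w\|_{H^{-1}}=1$, define
\[
\mathcal C(w):=\{e:\ w^\top e>\tfrac34\|e\|_H\}.
\]
This is an open cone containing $H^{-1}w$. Since $|w^\top e|\le\|e\|_H$ for all $e$,
\begin{equation}\label{eq:travel}
e_1\in\mathcal C(w),\quad\tau\le K<t\quad\Longrightarrow\quad w^\top(e_1-e_t)\ge\tfrac12 .
\end{equation}
It remains to bound the displacement in each window. For $k\in W_i$, put $c_k:=(1+\eps)^{k-t_i}$, so that $1\le c_k\le\exp(6)$. Define
\[
\Delta_i:=e_{t_i}-e_{t_{i+1}},\qquad
\Xi_i:=\sum_{k\in W_i}c_k(M_k-H)e_k,\qquad
R_{i,j}:=\sum_{k\in W_i}c_kg_{k,j}(e_{k,j}-e_{t_{i+1},j}),
\]
and $R_i:=\sum_jR_{i,j}$.

\begin{lemma}\label{lem:onewindow}
Under \eqref{eq:growth}, we have $R_{i,j}\ge0$ and $\sum_{k\in W_i}\|g_k\|_{D_k}^2\le2R_i$. For any random $\bar h_j\ge0$,
\begin{equation}\label{eq:disp}
|\Delta_{i,j}|\le\sqrt{2\bar h_jR_{i,j}}+\sum_{k\in W_i}\one_{\{D_{k,j}>\bar h_j\}}D_{k,j}|g_{k,j}| .
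\end{equation}
Moreover,
\begin{equation}\label{eq:ER}
\E R_i\le C\ell_i\bar\varphi_i+\E[\Xi_i^\top\Delta_i].
\end{equation}
\end{lemma}

\begin{proof}
The sequence $h_k=D_{k,j}/c_k$ is nonincreasing on $W_i$. The pathwise claims follow from Lemma~\ref{lem:scalar} with $\gamma_k=c_kg_{k,j}$, because $c_k\ge1$. For the last claim, write
\[
R_i=\sum_{k\in W_i}c_ke_k^\top H(e_k-e_{t_{i+1}})+\sum_{k\in W_i}c_ke_k^\top(M_k-H)(e_k-e_{t_i})+\Xi_i^\top\Delta_i .
\]
The first sum has expectation at most $C\sum_{k\in W_i}(\varphi_k+\varphi_{t_{i+1}})\le C\ell_i\bar\varphi_i$. The second has mean zero, since $e_k$ and $e_{t_i}$ are $\F_k$-measurable.
\end{proof}

The matrices $D_k$ do not appear in the definition of $R_i$. This is why their dependence on the current batch causes no difficulty in \eqref{eq:ER}.

\subsection{Bounded steps}

The next theorem is our main lower bound.

\begin{theorem}\label{thm:main}
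For every consistent LLSP, every sampling distribution and every batch size, there is a nonempty open cone $\mathcal C$ with the following property. Let $\eps\in[0,1]$ and $L,\Gamma\ge1$. Consider a $\Gamma$-stable run of a diagonally adjusted method with $x_1-x^*\in\mathcal C$. Suppose that, for some deterministic $D_0\in\mathcal D$,
\begin{equation}\label{eq:class}
D_k\preceq(1+\eps)D_{k-1}\quad\text{and}\quad\Lambda(D_{k-1})\le L\qquad\text{for }1\le k\le\tau .
\end{equation}
Then, for all $K\ge1$,
\begin{equation}\label{eq:main}
\Prob(\tau\le K)\le\frac{CL^2\Gamma\,K(1+\eps K)}{\kappa_*}.
\end{equation}
Consequently, with $\kappa':=\kappa_*/(L^2\Gamma)$,
\begin{equation}\label{eq:mainE}
\E\tau\ge c\min\big\{\kappa',\sqrt{\kappa'/\eps}\big\},
\end{equation}
where the second term is omitted if $\eps=0$.
\end{theorem}

\begin{proof}
Take $w$ from Lemma~\ref{lem:slow} with $\mathcal N=\Lambda$, and let $\mathcal C=\mathcal C(w)$. Fix a window $W_i$ and put
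\[
\bar D:=\exp(6)\,\one_{\{t_i\le\tau\}}D_{t_i-1}.
\]
This matrix is $\F_{t_i}$-measurable and satisfies $\Lambda(\bar D)\le CL$. Since $\eps\ell_i\le6$, it dominates every $D_k$ with $k\in W_i$. With $\bar h_j=\bar D_{jj}$, the sum in \eqref{eq:disp} vanishes. The Cauchy--Schwarz inequality then gives, pathwise,
\begin{equation}\label{eq:dual}
|z^\top\Delta_i|\le\|z\|_{\bar D}\sqrt{2R_i}\qquad\text{for all }z\in\R^d .
\end{equation}

We use \eqref{eq:dual} twice. Taking $z=\Xi_i$ gives $\Xi_i^\top\Delta_i\le\|\Xi_i\|_{\bar D}^2+R_i/2$. The summands of $\Xi_i$ are martingale differences, and $\bar D$ is known at the start of the window. Hence
\[
\E\|\Xi_i\|_{\bar D}^2=\sum_{k\in W_i}c_k^2\,\E\|(M_k-H)e_k\|_{\bar D}^2
\le C\sum_{k\in W_i}\E\big[\Lambda(\bar D)\|e_k\|_H^2\big]\le CL\ell_i\bar\varphi_i .
\]
Substituting into \eqref{eq:ER} yields $\E R_i\le CL\ell_i\bar\varphi_i$.

Taking $z=w$ in \eqref{eq:dual} and using \eqref{eq:w}, we obtain
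\[
\E(w^\top\Delta_i)^2\le\frac{CL}{\kappa_*}\,\E R_i\le\frac{CL^2}{\kappa_*}\,\ell_i\bar\varphi_i .
\]
By the Minkowski and Cauchy--Schwarz inequalities and \eqref{eq:windows},
\[
\E\big(w^\top(e_1-e_{t_N})\big)^2
\le\frac{CL^2}{\kappa_*}\Big(\sum_{i<N}\sqrt{\ell_i\bar\varphi_i}\Big)^2
\le\frac{CL^2}{\kappa_*}\sum_{i<N}\sqrt{\ell_i}\,\sum_{i<N}\sqrt{\ell_i}\,\bar\varphi_i
\le\frac{CL^2\Gamma\Theta^2}{\kappa_*}.
\]
Now \eqref{eq:main} follows from \eqref{eq:travel} and Markov's inequality.

For \eqref{eq:mainE}, let $K$ be the integer part of $c\min\{\kappa',\sqrt{\kappa'/\eps}\}$ with $c$ small. Then $\Prob(\tau\le K)\le1/2$, which is trivial when $K=0$. Hence $\E\tau\ge(K+1)/2$.
\end{proof}

For bounded $L$ and $\Gamma$, Theorem~\ref{thm:main} and Proposition~\ref{prop:fixed} determine the optimal worst-start halving time on every instance whenever $\eps\le1/\kappa_*$. It is of order $\kappa_*$, and a fixed matrix attains it.

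SGA-RMSProp starts from a scalar matrix and only decreases it. For such methods, the relevant benchmark is SGD itself.

\begin{corollary}\label{cor:sga}
There is a nonempty open cone, depending only on $A$, from which every $\Gamma$-stable run with $hI=D_0\succeq D_1\succeq\cdots$ and $\Lambda(hI)\le L$, where $L\ge1$, satisfies $\E\tau\ge c\,\kappa_{\rm SGD}/(L^2\Gamma)$.
\end{corollary}

\begin{proof}
Let $w$ be an eigenvector of $H$ for $\lambda_d(H)$ with $\|w\|_{H^{-1}}=1$. Then $\|w\|_{D_k}^2\le h\lambda_d(H)\le L/\kappa_{\rm SGD}$ for all $k$. Use this in place of \eqref{eq:w} in the preceding proof, with $\eps=0$.
\end{proof}

This gives a worst-case answer to the question raised in \cite{LXX}. From these starting points, the initial advantage of a stable run of SGA-RMSProp over the SGD of Proposition~\ref{prop:fixed} is at most a factor $CL^2\Gamma$, whatever rule selects the discounting factors.

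\begin{remark}
Some restriction on steps or losses is necessary. If $M_k\equiv H$ and $H$ has two distinct eigenvalues, the decreasing steps $D_1=I/\lambda_d(H)$ and $D_2=I/\lambda_1(H)$ solve the problem in two iterations. The matrices of Section~\ref{sec:acc} have two distinct eigenvalues and arbitrarily large $\kappa_*$.
\end{remark}

\subsection{Arbitrary steps}

RMSProp and AdaGrad are often started with $v_0=0$ and a negligible $\theta$, so that $\Lambda(D_k)$ may be very large. We can still bound their speed if no coordinate of the stochastic gradient is almost always small. Suppose that $\sigma_1,\dots,\sigma_d>0$ and $\nu\in(0,1]$ satisfy
\begin{equation}\label{eq:smallball}
\Prob\big(|(Me)_j|\ge\sigma_j\|e\|_H\big)\ge\nu\qquad\text{for all }e\in\R^d,\ j=1,\dots,d .
\end{equation}
A related nondegeneracy condition is used for upper bounds in \cite{DJ}, where the event that a coordinate has seen only small gradients is also treated separately. Define
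\[
\kappa_\sigma:=\min\Big\{\sum_j\sigma_j^2D_{jj}:D\in\mathcal D,\ D\succeq H^{-1}\Big\},\qquad
\mu:=\max_{e\ne0}\frac{\E\|(M-H)e\|_{H^{-1}}^2}{\|e\|_H^2}.
\]

\begin{theorem}\label{thm:free}
Assume \eqref{eq:smallball}. There is a nonempty open cone $\mathcal C$, depending only on $A$ and $\sigma$, with the following property. Consider \eqref{eq:rms} with any $\beta\in[0,1]$, $v_0\ge0$ and $\theta\ge0$, and any nonincreasing $\F_k$-measurable learning rates $\alpha_k$. Put $\eps=1-\beta$. If $x_1-x^*\in\mathcal C$ and the run is $\Gamma$-stable, then for all $K\ge1$,
\begin{equation}\label{eq:free}
\Prob(\tau\le K)\le\frac{C\Gamma}{\nu^{3/2}\sqrt{\kappa_\sigma}}
\Big(\sqrt{K(1+\eps K)}+\sqrt\mu\,\big(\log(2K)+\eps K\big)\Big).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:slow} with $\mathcal N(D)=\sum_j\sigma_j^2D_{jj}$, and let $\mathcal C=\mathcal C(w)$. Then $w_j^2\le\pi\sigma_j^2/(2\kappa_\sigma)$. Write $|z|_\sigma:=\sum_j\sigma_j|z_j|$. By \eqref{eq:travel},
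\begin{equation}\label{eq:reduce}
\Prob(\tau\le K)\le C\kappa_\sigma^{-1/2}\,\E|e_1-e_t|_\sigma\qquad\text{for every }t>K .
\end{equation}

\emph{Step 1: a single iteration.} Define the $\F_k$-measurable numbers
\[
\hat D_{k,j}:=\frac{\one_{\{k\le\tau\}}\,\alpha_k}{\sqrt{\beta v_{k-1,j}+\sigma_j^2}+\theta},
\]
and let $q_k:=\E\|g_k\|_{D_k}^2$. Given $\F_k$, the step length $D_{k,j}|g_{k,j}|$ is a nondecreasing function of $|g_{k,j}|$, and it equals $\sigma_j\hat D_{k,j}$ at $|g_{k,j}|=\sigma_j$. Therefore
\[
\sigma_j^2\hat D_{k,j}\one_{\{|g_{k,j}|\ge\sigma_j\}}\le D_{k,j}g_{k,j}^2,\qquad
\sigma_jD_{k,j}|g_{k,j}|\le\sigma_j^2\hat D_{k,j}+D_{k,j}g_{k,j}^2 .
\]
Since $\|e_k\|_H>1$ for $k\le\tau$, condition \eqref{eq:smallball} gives
\begin{equation}\label{eq:onestep}
\E\sum_j\sigma_j^2\hat D_{k,j}\le\frac{q_k}{\nu},\qquad
\E|e_k-e_{k+1}|_\sigma\le\frac{2q_k}{\nu}.
\end{equation}
Also $\E\|g_k\|_{H^{-1}}^2\le(1+\mu)\varphi_k$, so
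\[
q_k=\E[g_k^\top(e_k-e_{k+1})]\le C(1+\sqrt\mu)(\varphi_k+\varphi_{k+1}).
\]
Summing over $k\le K$ gives $\E|e_1-e_{K+1}|_\sigma\le C\Gamma(1+\sqrt\mu)K/\nu$. By \eqref{eq:reduce}, this proves \eqref{eq:free} when $\beta<1/2$.

\emph{Step 2: the regret of a window.} From now on let $\beta\ge1/2$, so that \eqref{eq:growth} holds. If $\theta=v_{k,j}=0$ for some $k\le\tau$, then $g_{1,j}=\dots=g_{k,j}=0$. Such indices contribute nothing to any sum, and we omit them when applying Lemma~\ref{lem:scalar} to coordinate $j$. Thus Lemma~\ref{lem:onewindow} remains valid.

Orthogonality of martingale differences gives $\E\|\Xi_i\|_{H^{-1}}^2\le C\mu\ell_i\bar\varphi_i$, and we have $\E\|\Delta_i\|_H^2\le2\bar\varphi_i$. Lemma~\ref{lem:onewindow} therefore yields
\begin{equation}\label{eq:rho}
\sum_{k\in W_i}q_k\le2\E R_i\le C\sqrt{\ell_i}\,\rho_i,\qquad
\rho_i:=(\sqrt{\ell_i}+\sqrt\mu)\,\bar\varphi_i .
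\end{equation}
As $\ell_0\le7$, it follows from \eqref{eq:onestep} that $\E|\Delta_0|_\sigma\le C\rho_0/\nu$.

\emph{Step 3: each window controls the steps in the next.} Let $i\ge1$. Split $W_{i-1}$ into its first $\lceil\ell_{i-1}/2\rceil$ indices $W'$ and the remaining indices $W''$. Both sets have at least $c\ell_i$ elements.

Fix $j$, $k'\in W'$ and $k\in W_i$. Since $\eps(k-k')\le12$, we have $\beta^{k-k'}\ge c$, and so $v_{k-1,j}\ge c\,v_{k'-1,j}$. The learning rates are nonincreasing, so $\hat D_{k,j}\le C\hat D_{k',j}$. Suppose in addition that $|g_{k'',j}|\ge\sigma_j$ for some $k''\in W''\cup\{k\}$. Then $v_{k,j}\ge c(\beta v_{k'-1,j}+\sigma_j^2)$, and hence $D_{k,j}\le C\hat D_{k',j}$ as well.

Put $\bar h_j:=C_1\min_{k'\in W'}\hat D_{k',j}$ with $C_1$ a sufficiently large absolute constant. By the preceding paragraph, $D_{k,j}>\bar h_j$ can occur only if $|g_{k,j}|<\sigma_j$ and the event
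\[
\mathcal B_j:=\{k''\le\tau\text{ and }|g_{k'',j}|<\sigma_j\text{ for all }k''\in W''\}
\]
holds. In that case $D_{k,j}|g_{k,j}|\le\sigma_j\hat D_{k,j}\le\sigma_j\bar h_j$. Thus \eqref{eq:disp} becomes
\[
|\Delta_{i,j}|\le\sqrt{2\bar h_jR_{i,j}}+\ell_i\sigma_j\bar h_j\one_{\mathcal B_j}.
\]
The variable $\bar h_j$ is $\F_{\min W''}$-measurable, and $\Prob(\mathcal B_j\mid\F_{\min W''})\le(1-\nu)^{|W''|}\le C(\nu\ell_i)^{-1/2}$. Bounding the minimum over $W'$ by the average, \eqref{eq:onestep} and \eqref{eq:rho} give
\[
\E\sum_j\sigma_j^2\bar h_j\le\frac{C}{\nu\ell_i}\sum_{k'\in W'}q_{k'}\le\frac{C\rho_{i-1}}{\nu\sqrt{\ell_i}} .
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\E|\Delta_i|_\sigma
&\le\Big(2\,\E R_i\cdot\E\sum_j\sigma_j^2\bar h_j\Big)^{1/2}+C\sqrt{\frac{\ell_i}{\nu}}\;\E\sum_j\sigma_j^2\bar h_j\\
&\le C\sqrt{\frac{\rho_i\rho_{i-1}}{\nu}}+\frac{C\rho_{i-1}}{\nu^{3/2}}
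\le\frac{C(\rho_{i-1}+\rho_i)}{\nu^{3/2}} .
\end{align*}
Hence $\E|e_1-e_{t_N}|_\sigma\le C\nu^{-3/2}\sum_{i<N}\rho_i$. Combining \eqref{eq:windows} with \eqref{eq:reduce} completes the proof.
\end{proof}

We now express the bound in familiar terms. Let $\hat a=a_\xi/\sqrt{p_\xi}$ be one rescaled sampled row. Call the data \emph{$\omega$-spread}, with $\omega\ge1$, if for all $e$ and $j$,
\begin{equation}\label{eq:spread}
\E\big[\hat a_j^2(\hat a^\top e)^2\big]\ge\omega^{-1}H_{jj}\|e\|_H^2,\qquad
\E(\hat a^\top e)^8\le\omega\|e\|_H^8 .
\end{equation}
These conditions do not restrict the conditioning of $A$. A centered Gaussian vector with any covariance satisfies them with $\omega=105$. By the law of large numbers, a matrix with independent rows from such a law, sampled uniformly, is $106$-spread with probability tending to one as $n\to\infty$. Define
\[
\kF:=\min\{\tr(DH):D\in\mathcal D,\ D\succeq H^{-1}\}
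=\min_{D\in\mathcal D,\ D\succ O}\frac{\|AD\|_{\mathrm F}^2}{s_d(AD)^2}.
\]
This is the quantity in the rate of Strohmer and Vershynin \cite{SV}, after optimal column scaling.

\begin{corollary}\label{cor:spread}
Let the data be $\omega$-spread, and put $\kappa':=\kF/\Gamma^2$. There are $c_\omega,C_\omega>0$, depending only on $\omega$, such that if $\kappa'\ge C_\omega d\log^2(2\kF)$, then the $\Gamma$-stable runs of Theorem~\ref{thm:free} satisfy
\[
\E\tau\ge c_\omega\min\bigg\{\frac{\kappa'}{B},\ \sqrt{\frac{\kappa'}{B(1-\beta)}},\ \frac{1}{1-\beta}\sqrt{\frac{\kappa'}{d}}\bigg\}.
\]
In particular, for AdaGrad they use at least $c_\omega\kF/\Gamma^2$ rows in expectation, at every batch size.
\end{corollary}

\begin{proof}
The variable $Y=(Me)_j$ is the average of $B$ independent copies of $X=\hat a_j\hat a^\top e$. By \eqref{eq:spread} and the Cauchy--Schwarz inequality, $\E X^4\le\omega H_{jj}^2\|e\|_H^4\le\omega^3(\E X^2)^2$. We have $\E Y^2\ge\max\{(\E X)^2,\E X^2/B\}$, and
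\[
\E Y^4\le8\big((\E X)^4+48\,\E X^4/B^2\big)\le C\omega^3(\E Y^2)^2 .
\]
The Paley--Zygmund inequality gives \eqref{eq:smallball} with $\sigma_j^2=H_{jj}/(2\omega B)$ and $\nu=c\omega^{-3}$. Hence $\kappa_\sigma=\kF/(2\omega B)$.

Next, \eqref{eq:spread} implies $\E[(\hat a^\top z)^2(\hat a^\top e)^2]\le\sqrt\omega\,\|z\|_H^2\|e\|_H^2$. Summing over the columns $z$ of $H^{-1/2}$ gives $\mu\le\sqrt\omega\,d/B$. Up to a factor depending on $\omega$, the right side of \eqref{eq:free} is therefore at most
\[
(\kappa')^{-1/2}\Big(\sqrt{BK(1+\eps K)}+\sqrt d\,\big(\log(2K)+\eps K\big)\Big).
\]
Let $K\le\kF$ be the integer part of a small multiple of the stated minimum. Then $\Prob(\tau\le K)\le1/2$, and $\E\tau\ge(K+1)/2$.
\end{proof}

For $B=1$, the same moment bound gives $\Lambda(D)\le\sqrt\omega\tr(DH)$. By Proposition~\ref{prop:fixed}, a fixed scaling halves the residual with at most $4\sqrt\omega\,\kF$ rows in expectation. The bound for AdaGrad thus matches this benchmark up to factors depending only on $\omega$ and $\Gamma$.

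\section{Acceleration of RMSProp}\label{sec:acc}

Theorem~\ref{thm:main} leaves room for a speedup of order $\sqrt{\eps\kappa_*}$. We show that RMSProp can use all of it.

The idea is as follows. When the current gradient dominates the accumulator, RMSProp moves along the sign pattern of the sampled row. Such sign--sign updates can be unstable \cite{DasJ}. We choose the rows so that $\sgn(a_i)=Q^{-1}a_i$ for one positive definite matrix $Q$ comparable to $H^{1/2}$. Taking signs then acts as the non-diagonal preconditioner $Q^{-1}$.

\subsection{The linear system}
Let $J$ be the $3\times3$ all-ones matrix, $\Pi=I-J/3$, and $\delta\in(0,1]$. Define
\begin{equation}\label{eq:example}
S:=2I-J,\qquad Q:=\Pi+\delta(I-\Pi),\qquad A_\delta:=SQ=2I-\frac{2+\delta}{3}J .
\end{equation}
The entries of $A_\delta$ have absolute values in $[2/3,4/3]$, and their signs form the matrix $S$. Let $A\in\R^{n\times3}$ consist of $A_\delta$ followed by $n-3$ zero rows, and sample uniformly with $B=1$. The zero rows model samples in which the three features are absent. Remark~\ref{rem:blocks} removes them.

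Here $H=4\Pi+\delta^2(I-\Pi)$ and $\|a_i\|_2^2=H_{ii}=(8+\delta^2)/3$ for $i\le3$. Since $\E\|Me\|_D^2=n\sum_{i\le3}\|a_i\|_D^2(a_i^\top e)^2$ and $A_\delta$ is invertible,
\[
\Lambda(D)=n\max_{i\le3}\|a_i\|_D^2\ge\tfrac49\,n\tr D,\qquad\Lambda(I)\le3n .
\]
Testing $D\succeq H^{-1}$ on the all-ones vector gives $\tr D\ge3/\delta^2$, while $D=I/\delta^2$ is feasible. Therefore
\begin{equation}\label{eq:kappaexample}
\frac{4n}{3\delta^2}\le\kappa_*\le\frac{3n}{\delta^2}.
\end{equation}
The factor $\delta^{-2}$ is not caused by the sampling. For any probabilities and batch size, and for exact gradients, $\Lambda(D)\ge\tr(DH)/3$ gives $\kappa_*\ge8/(3\delta^2)$.

\subsection{Halving time}
Consider \eqref{eq:rms} with $v_0=0$ and $\alpha_k\equiv\alpha$. Put
\[
z_k:=Qe_k,\qquad r_k:=A_\delta e_k=Sz_k,\qquad\psi_k:=\frac1n\max_j\sqrt{\beta v_{k-1,j}} .
\]
These are $\F_k$-measurable, and $\psi_1=0$. The eigenvalues of $S$ are $2,2,-1$, and $S^{-1}=(I-J)/2$. Hence
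\begin{equation}\label{eq:norms}
\|z_k\|_2\le\|r_k\|_2\le2\|z_k\|_2,\qquad\|z_k\|_1\le\|r_k\|_1 .
\end{equation}
If a zero row is sampled, $e_k$ does not move. If row $i\le3$ is sampled, then $e_{k+1}=e_k-\alpha s_k^{(i)}$, where
\[
s^{(i)}_{k,j}=\sgn(r_{k,i})\,S_{ij}\,t_{ij},\qquad
t_{ij}=\frac{n|a_{ij}r_{k,i}|}{\sqrt{\beta v_{k-1,j}+n^2a_{ij}^2r_{k,i}^2}+\theta}\in[0,1].
\]
The next lemma shows that these steps make progress on average, although a row with a small residual may point the wrong way.

\begin{lemma}\label{lem:drift}
For every $k$,
\[
\sum_{i=1}^3z_k^\top s_k^{(i)}\ge\frac18\|z_k\|_1-72\Big(\psi_k+\frac\theta n\Big).
\]
\end{lemma}

\begin{proof}
Drop the index $k$ and assume $z\ne0$. Fix $i$ with $r_i\ne0$, and let $\zeta_j=\sgn(r_i)S_{ij}z_j$. Then
\[
z^\top s^{(i)}=\sum_jt_{ij}\zeta_j,\qquad\sum_j\zeta_j=|r_i|,\qquad\sum_j|\zeta_j|=\|z\|_1 .
\]

Suppose first that $|r_i|\ge\|z\|_1/16$. Since $1-t_{ij}\le\frac32(\psi+\theta/n)/|r_i|$, we get
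\[
z^\top s^{(i)}\ge|r_i|-24(\psi+\theta/n).
\]

Suppose next that $|r_i|<\|z\|_1/16$. The three coordinates of every gradient differ in absolute value by a factor of at most $2$. As $v_0=0$, the same holds for the numerators, and for the denominators, of $t_{i1},t_{i2},t_{i3}$. So $\min_jt_{ij}\ge\frac14\max_jt_{ij}$. The negative $\zeta_j$ have total size at most $\|z\|_1/2$, and the positive ones have at least the same total size. Thus
\[
z^\top s^{(i)}\ge-\tfrac38\|z\|_1\ge|r_i|-\tfrac7{16}\|z\|_1 .
\]
This also holds if $r_i=0$, since then $s^{(i)}=0$.

By \eqref{eq:norms}, the second case occurs for at most two rows. Summing over $i$ gives at least $\|r\|_1-\frac78\|z\|_1-72(\psi+\theta/n)$, and \eqref{eq:norms} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:acc}
There are absolute constants $c_0,C_0,C>0$ with the following property. Let $\beta\in[0,1)$, $\delta\in(0,1]$ and $n=\lceil C_0/(1-\beta)\rceil$, and consider the system above with any $x^*$. From any $x_1\ne x^*$, run RMSProp \eqref{eq:rms} with
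\[
v_0=0,\qquad\alpha_k\equiv\alpha=c_0\|Ax_1-b\|_2,\qquad0\le\theta\le3n\alpha .
\]
Then the run is $C$-stable, and
\begin{equation}\label{eq:acc}
\E\tau\le C\sqrt{\frac{\kappa_*}{1-\beta}} .
\end{equation}
If $\theta=3n\alpha$ and $\beta\ge1/2$, the run also satisfies \eqref{eq:class} with $L=1$ and $\eps=1-\beta$.
\end{theorem}

\begin{proof}
By scaling, assume $\|r_1\|_2=2$. Then $\alpha=2c_0$, and $\|z_k\|_2>1/2$ for $k\le\tau$. Fix $K$, and let $\sum'$ denote summation over $1\le k\le\min\{K,\tau\}$. Since $\{k\le\tau\}\in\F_k$, conditional one-step inequalities may be summed over this range.

\emph{Step 1: the accumulator is small on average.} Sampling row $i\le3$ gives $\max_j|g_{k,j}|\le\frac43n|r_{k,i}|$. With \eqref{eq:norms}, this yields
\[
\E[\psi_{k+1}\mid\F_k]\le\sqrt\beta\,\psi_k+\frac5n\|z_k\|_2,\qquad
\E[\psi_{k+1}^2\mid\F_k]\le\beta\psi_k^2+\frac8n\|z_k\|_2^2 .
\]
We sum these, using $\psi_1=0$, $1-\sqrt\beta\ge(1-\beta)/2$ and $n(1-\beta)\ge C_0$, to obtain
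\begin{equation}\label{eq:psi}
\E{\sum}'\psi_k\le\frac{10}{C_0}\,\E{\sum}'\|z_k\|_2,\qquad
\E{\sum}'\psi_k^2\le\frac{8}{C_0}\,\E{\sum}'\|z_k\|_2^2 .
\end{equation}

\emph{Step 2: the halving time.} Let $V_k:=\|e_k\|_Q^2$, so that $V_1=z_1^\top Q^{-1}z_1\le4/\delta$. Since $\|s_k^{(i)}\|_Q^2\le3$ and $\theta\le3n\alpha$, Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:V}
\E[V_{k+1}-V_k\mid\F_k]\le\frac\alpha n\Big(-\frac14\|z_k\|_2+144\psi_k+441\alpha\Big).
\end{equation}
Choose $c_0$ with $441\alpha\le1/32$, and $C_0$ with $1440/C_0\le1/16$. For $k\le\tau$ we then have $441\alpha\le\|z_k\|_2/16$. Summing \eqref{eq:V} and using \eqref{eq:psi} gives
\begin{equation}\label{eq:Vsum}
\E V_{\min\{K,\tau\}+1}+\frac{\alpha}{8n}\,\E{\sum}'\|z_k\|_2\le\frac4\delta .
\end{equation}
Letting $K\to\infty$ gives $\E\tau\le64n/(\alpha\delta)$. By \eqref{eq:kappaexample}, $n/\delta\le\sqrt{n\kappa_*}$, which proves \eqref{eq:acc}.

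\emph{Step 3: stability.} Split $z_k=y_k+y_k'$ orthogonally, where $y_k=\Pi e_k$ and $y_k'=\delta(I-\Pi)e_k$. Then $\|y_k'\|_2^2\le\delta V_k$. Applying \eqref{eq:Vsum} with $k-1$ in place of $K$ gives $\E[\one_{\{k\le\tau\}}\|y_k'\|_2^2]\le4$, and so
\begin{equation}\label{eq:slowpart}
\E{\sum}'\|y_k'\|_2^2\le4K .
\end{equation}

For the other component, let $\Phi(y):=(\|y\|_2-2)_+^3$. Then $\Phi(y_1)=0$, and the Hessian of $\Phi$ has norm at most $6\|y\|_2$. Also $\nabla\Phi(y)=3\vartheta(y)y$, where
\[
0\le\vartheta(y)\le\|y\|_2,\qquad\vartheta(y)\|y\|_2=(\|y\|_2-2)_+^2\ge\tfrac12\|y\|_2^2-4 .
\]
By Lemma~\ref{lem:drift} and $\alpha\le1$,
\[
\sum_{i=1}^3y_k^\top s_k^{(i)}\ge\tfrac18\|y_k\|_2-C(\psi_k+\|y_k'\|_2+1).
\]
Sampling row $i$ changes $y_k$ by $-\alpha\Pi s_k^{(i)}$. Taylor's formula and Young's inequality therefore give
\begin{align*}
\E[\Phi(y_{k+1})-\Phi(y_k)\mid\F_k]
&\le\frac\alpha n\Big(-\frac3{16}\|y_k\|_2^2+C\|y_k\|_2(\psi_k+\|y_k'\|_2+1)+C\Big)\\
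&\le\frac\alpha n\Big(-\frac18\|y_k\|_2^2+C(\psi_k^2+\|y_k'\|_2^2+1)\Big).
\end{align*}
We sum this, using $\Phi\ge0=\Phi(y_1)$, \eqref{eq:psi} and \eqref{eq:slowpart}. The result is
\[
\E{\sum}'\|z_k\|_2^2\le\frac{C}{C_0}\,\E{\sum}'\|z_k\|_2^2+CK,
\]
with $C$ independent of $C_0$. Increasing $C_0$ absorbs the first term on the right. Since $f(x_k)\le2\|z_k\|_2^2$ and $f(x_1)=2$, the run is $C$-stable.

\emph{Step 4: the step bound.} If $\theta=3n\alpha$, then $D_k\preceq D_0:=(\alpha/\theta)I=I/(3n)$, so $\Lambda(D_k)\le1$. The growth condition was verified in Section~\ref{sec:methods}.
\end{proof}

As $\delta$ ranges over $(0,1]$, the number $\kappa_*$ takes every order of magnitude above $1/(1-\beta)$. This is exactly the range in which the square root is the smaller term in \eqref{eq:mainE}. Together with Proposition~\ref{prop:fixed}, Theorem~\ref{thm:acc} shows that both terms of \eqref{eq:mainE} are sharp up to constants when $L$ and $\Gamma$ are bounded.

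With $\theta=3n\alpha$, RMSProp only ever shortens the coordinates of a safe SGD step. It nevertheless needs $O(n/\delta)$ iterations. By Theorem~\ref{thm:main}, every $O(1)$-stable run with bounded nonincreasing diagonal steps needs $\Omega(n/\delta^2)$ iterations from the cone $\mathcal C$. If RMSProp is restarted after each halving, with $\alpha$ and $\theta$ rescaled to the new residual, it reduces the residual by a factor $2^{-m}$ within $Cm\sqrt{\kappa_*/(1-\beta)}$ expected iterations.

\begin{remark}\label{rem:blocks}
Zero rows are not needed for the acceleration. Let $A$ be block diagonal with $m$ copies of $A_\delta$, where $n=3m\ge C_0/(1-\beta)$. All rows have the same norm, so uniform sampling is the usual sampling by squared row norms, and \eqref{eq:kappaexample} still holds. Take $\theta=0$ and $\alpha=c_0\|Ax_1-b\|_2/m$. Inequalities \eqref{eq:psi} and \eqref{eq:V} hold in each block. Add them over the blocks, noting that the block norms of $z_k$ sum to more than $1/2$ for $k\le\tau$. Step 2 then gives $\E\tau\le Cn^2/\delta$. For fixed $\beta$ and $m$, this is $O(\sqrt{\kappa_*})$.
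\end{remark}

\section{Concluding remarks}\label{sec:end}

On consistent least squares problems, we have identified how much a changing diagonal scaling can gain during the first halving of the residual. For stable runs with bounded steps and growth rate $\eps\le1$, the worst-start halving time is at least of order $\min\{\kappa_*,\sqrt{\kappa_*/\eps}\}$ on every instance. A fixed matrix attains the first term on every instance, and RMSProp attains the second on an explicit family. Within this class, an unbounded gain over the best fixed scaling requires step sizes that grow again, as they do when RMSProp forgets old gradients.

Several questions remain open. Our lower bounds concern a cone of starting points and one halving, so they contain no factor $\log(1/\text{accuracy})$. The acceleration is proved for a designed family, with large absolute constants. We do not know how common it is, or whether the lower bound of order $\kappa_*$ holds for every $\beta$ when the rows are Gaussian. Finally, the proofs do not cover momentum or inconsistent systems.

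\end{document}
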